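# Task Allocation Without Communication: An Order-Optimal Rule for Equal-Priority Targets with Exponential Distance Decay in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the satellite observation problem of Liu, Li, Jin and Tang, every agent sees every target, succeeds with a probability that decays exponentially with distance, and talks only to nearby agents. We ask how much of the utility depends on the talking. We consider $N$ agents in $\mathbb R^D$ that take one target each, with a common decay rate and nonbinding fuel budgets. For equal priorities and $D\le3$, the best worst-case fraction of the centralized optimum attainable in expectation with no communication is $\Theta(\log\log N/\log N)$. Simply choosing the $k$-th nearest target with probability proportional to $1/k$ gives $\Omega(1/\log N)$, and it does so exactly when $D\le 3$. Greedy negotiation within any fixed radius guarantees only $O(1/\log^D N)$, so silent agents have the better guarantee. Arbitrary priorities cost at most one further logarithmic factor. A constant ratio requires a communication radius of order $\log N$ decay lengths, and such a radius suffices.

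## I. Introduction

Teams of satellites or aerial vehicles often have to divide observation tasks among themselves. Liu et al. [1] model this as submodular maximization, with a success probability that decays exponentially with distance, as in the coverage model of [2]. Their agents know the positions of all targets but exchange messages only within a finite radius. Two agents may therefore compete for a target without being aware of each other.

Constant-factor guarantees usually exclude this situation. Sequential greedy selection attains $1/2$ when all earlier choices are known [3], and the distributed algorithm of [4] needs links between agents that share an admissible task. The effect of missing links was studied in [5], [6]. The greedy guarantee becomes $1/(\alpha^*+1)$, where $\alpha^*$ is the fractional independence number of the information graph and can equal $N$ [6]. The resource-aware greedy algorithm (RAG) runs on disconnected networks, with an additive loss that depends on the instance [7].

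Without communication, the known general losses are polynomial. For bipartite matching, the best ratio is $N^{-1/2+o(1)}$ [8]. For submodular welfare with a known correlated prior on the agents' types, it is $\Theta(N^{-1/2})$ [9]. A recent communication-free allocation method relies on sensing nearby robots [10]. Closest in spirit is the work of Feinerman et al. [11], who show that silent searchers pay a roughly logarithmic penalty for not knowing their number. Their searchers share one starting point.

These results leave open what communication is worth in the problem of [1]. A silent agent there knows neither how many rivals are near nor where they are. We show that, in up to three dimensions and with equal priorities, the second uncertainty costs only a constant factor beyond the first. All results assume one target per agent, a common decay rate $\lambda$, nonbinding fuel budgets, and a fixed dimension $D$. The contributions are as follows.

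1. *Optimal Efficiency Without Communication:* For $D\le3$ and equal priorities, a shell sampling algorithm (SSA) attains $\Omega(\log\log N/\log N)$ (Theorem 1). No communication-free protocol has a better order, even with identifiers and shared randomness (Theorem 4). The order is unchanged for priorities within a constant ratio, and arbitrary priorities cost at most a factor $O(\log N)$ (Theorem 3).

2. *A Simple Rule with a Critical Dimension:* For equal priorities, sampling targets by reciprocal rank has ratio $(\log N)^{-\max\{1,(D+1)/4\}+o(1)}$ (Theorem 2).

3. *The Value of a Finite Radius:* For $1\le\lambda R\le\ln N$, greedy selection with communication radius $R$ has ratio $\Theta((\lambda R/\ln N)^D)$ (Theorem 5). The upper bound also applies to the distributed greedy bundles algorithm (DGBA) of [1]. Every protocol with a constant ratio needs $\lambda R=\Omega(\log N)$.

Several ingredients are borrowed. Hedging over scales, and the corresponding impossibility argument, follow the pattern of [11]. Reciprocal-rank distributions appear in geographic routing [12]. Our covering lemma adapts the approximation of convex bodies in [13], [14]. SSA uses a determinant potential familiar from linear bandits [15], together with the idea from [16] that a few annotated points can determine most of a halfspace.

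*Notations:* $B(p,r)$ is the closed Euclidean ball, which is empty if $r<0$. We take $N\ge16$ and $L=\lceil\ln N\rceil$. The positive constants $c,C$, and those implicit in asymptotic notation, depend only on $D$. Distance ties are broken by target index. Positions may coincide, and targets are counted with multiplicity.

## II. Task Allocation Problems

### A. Problem Framework

**(1) Agents and Targets:** Agent $i\in\{1,\dots,N\}$ is at $p_i\in\mathbb R^D$. Target $j\in\{1,\dots,M\}$ is at $q_j\in\mathbb R^D$ and has priority $\rho_j>0$.

**(2) Communication Network:** Two agents are neighbors if their distance is less than $R$. For $R=0$ there are no links. As in [1], connectivity is not assumed.

**(3) Objective:** An allocation $\Pi$ is a set of agent–target pairs, with utility
$$
\mathcal O(\Pi)=\sum_j\mathcal O_j(\Pi),\qquad
\mathcal O_j(\Pi)=\rho_j\Big[1-\prod_{i:(i,j)\in\Pi}(1-P_{ij})\Big],\qquad
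P_{ij}=e^{-\lambda\|p_i-q_j\|}.
$$

**(4) Constraints:** Each agent takes at most one target. An optimal allocation is denoted by $\Pi^*$.

### B. Problem Definitions and Assumptions

**Assumption 1.** Each agent knows $N$, $\lambda$, its own position, and the positions and priorities of all targets. Every agent can afford every target.

A *silent rule* maps this information to a distribution over targets, from which each agent samples independently. A *radius-$R$ protocol* may also use shared randomness, the agent's identifier, and the identifiers and positions of all agents in its connected component. This allows unlimited computation and message forwarding. The *efficiency ratio* is the infimum of $\mathbb E\,\mathcal O(\Pi)/\mathcal O(\Pi^*)$ over instances with $N$ agents and any number of targets.

**Problem 1.** Determine the best efficiency ratio of a silent rule, and compare it with that of greedy negotiation within radius $R$.

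**Remark 1.** This framework describes one allocation step of [1, Problem 2] in the regime of that paper's experiments. There the decay rate is common, fuel is sufficient, and priorities lie in $[2,2.5]$. Our rules have no memory, so their guarantees hold at each time step relative to the optimum for the current positions.

## III. Communication-Free Algorithms for Task Allocation

In the algorithms and proofs, lengths are scaled so that $\lambda=1$. Both rules below are designed for equal priorities.

The **harmonic rule** chooses the $k$-th nearest target with probability
$$
\frac1{kH},\qquad 1\le k\le\min\{N,M\},\qquad H=\sum_{k\le\min\{N,M\}}\frac1k .
$$
It spreads its effort over $O(\log N)$ scales of rank.

SSA uses only $O(\log N/\log\log N)$ scales, and compensates by examining the shape of the target set at each scale. It is defined in $\mathbb R^3$, which covers $D\le3$. Put
$$
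a=\lceil L^{1/200}\rceil,\qquad \tau=a^2 .
$$
For an agent at $p$, let $n(r)$ be the number of targets in $B(p,r)$. For each integer $r\in[0,L]$ with $n(r)\ge1$, define
$$
m(r)=\text{the largest power of }a\text{ not exceeding }\min\{n(r),N\},\qquad
b(r)=\tau(\lfloor r/\tau\rfloor-1).
$$
Let $\mathcal E$ be the set of distinct pairs $(m(r),b(r))$. Both coordinates are nondecreasing in $r$, so
$$
|\mathcal E|\le 1+\log_aN+L/\tau=O(L/\log L). \tag{1}
$$

For a nonempty list $Y=(y_1,\dots,y_h)$ of targets, identified with their positions, set
$$
V_Y=I+\sum_{l=2}^h(y_l-y_1)(y_l-y_1)^\top .
$$
A target $z$ is *novel* for $Y$ if $(z-y_1)^\top V_Y^{-1}(z-y_1)>L^{1/4}$. Every target is novel for the empty list.

> **Algorithm 1: Shell Sampling Algorithm (SSA), for an agent at $p$**
>
> *Phase I: Scale selection*
> 1. If $\mathcal E$ is empty, return the nearest target. Otherwise, do so with probability $1/2$.
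> 2. Draw $(m,b)$ uniformly from $\mathcal E$.
>
> *Phase II: Sampling*
>
> 3. Draw $y_0$ uniformly from the $m$ nearest targets.
> 4. Call a target $z$ a *candidate* if $b\le\|z-p\|\le L$. Let $Y$ be the empty list.
> 5. While $|Y|<25$ and at least $\lceil m/a\rceil$ candidates are novel for $Y$: let $Z$ consist of the $\lceil m/a\rceil$ nearest novel candidates, and append a uniform element of $Z$ to $Y$.
>
> *Phase III: Assignment*
>
> 6. Draw $l$ uniformly from $\{0,\dots,25\}$. Return $y_l$ if $l\le|Y|$, and the nearest target otherwise.

**Remark 2.** The danger for a silent agent is that its samples land on targets shared with many rivals while it overlooks targets of its own. Line 5 guards against this. If many agents produce the same list $Y$, the spheres bounding their search regions nearly agree on $Y$, and hence on every target that is not novel. Such agents cannot have many separate targets to overlook.

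## IV. Performance Guarantees

All proofs are in Appendix B.

### A. Performance Analysis

Let all priorities be $1$, and let $x_{ij}$ be the probability that agent $i$ chooses target $j$ under a silent rule. Target $j$ is *saturated* if $\sum_ix_{ij}P_{ij}\ge1$. Let $S$ be the set of saturated targets, and let
$$
g_i=\sum_{j\notin S}x_{ij}P_{ij}
$$
be the contribution of agent $i$ to the remaining targets.

Each analysis declares some radii in $\{0,\dots,L\}$ *blocked* for each agent. Informally, a radius is blocked if the agent's samples within it are mostly saturated.

Let $w\le L$ be a power of two and let $o\in\mathbb R^D$. A *cluster of scale $w$ and center $o$* is a set of agents $i$, each with an integer $s_i\in[w,2w)$, such that $\|p_i-o\|\le w/2$ and $s_i+1$ is blocked for $i$. Its *core* is the set of targets in $\bigcup_iB(p_i,s_i-1)$. Its *weight* $\sigma$ is the number of saturated targets in $B(o,3w)$. Note that this ball contains every $B(p_i,s_i+1)$.

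**Lemma 1.** Suppose that:

1. each agent chooses its nearest target with probability at least $1/\kappa$;
2. $g_i\ge e^{-r}/\kappa$ whenever $r\in\{0,\dots,L\}$ is not blocked for $i$;
3. the core of every cluster of scale $w$ and weight $\sigma$ contains at most $\mu(w)\sigma$ unsaturated targets.

Then
$$
\mathcal O(\Pi^*)\le C\Big(\kappa+\sum_w\mu(w)\Big)\,\mathbb E\,\mathcal O(\Pi),
$$
where the sum is over powers of two in $[1,L]$.

**Theorem 1** *(Performance of SSA).* For $D\le3$ and equal priorities, SSA satisfies
$$
\mathbb E\,\mathcal O(\Pi)\ge c\,\frac{\ln\ln N}{\ln N}\,\mathcal O(\Pi^*).
$$

**Theorem 2** *(Performance of the Harmonic Rule).* Let $\gamma=\max\{1,(D+1)/4\}$. For equal priorities, the efficiency ratio of the harmonic rule is at least $c(\ln N)^{-\gamma}$ and at most $(\ln N)^{-\gamma+o(1)}$.

**Theorem 3** *(Unequal Priorities).* Let $\Gamma=\max_j\rho_j/\min_j\rho_j$. There are silent rules that attain the guarantees of Theorems 1 and 2, in the same dimensions, divided by $C\min\{\ln(2\Gamma),\ln N\}$.

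**Theorem 4** *(Limit for All Protocols).* Let $K=\min\{\sqrt N,\ \ln N/(\lambda R)\}$, with $K=\sqrt N$ for $R=0$. If $K\ge32$, every radius-$R$ protocol has efficiency ratio at most $C\ln\ln K/\ln K$. This holds even on a line with equal priorities.

**Remark 3.** Theorems 1, 3 and 4 show that the optimal silent ratio is $\Theta(\log\log N/\log N)$ for $D\le3$ and bounded $\Gamma$. For $R=0$, the hard instances of Theorem 4 put all relevant agents at one known point, and only their number is hidden. Hiding their positions as well costs just a constant factor.

### B. Computational Complexity Analysis

An agent running SSA sorts the targets, lists $\mathcal E$, and makes a bounded number of passes with a $3\times3$ matrix. This takes $O(M\log M+\log N)$ arithmetic operations and $O(M+\log N)$ storage. The harmonic rule only sorts and samples. Neither rule sends a message.

## V. Application and Technical Comparison

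A *local greedy algorithm* finalizes the agents in some order. Each agent takes a target of largest marginal utility, given the choices of its previously finalized neighbors. This covers RAG [7] and the procedures of [5], [6] on our network. We read DGBA as in the proof of [1, Lemma 1]: unfinalized agents bid greedily, winners are finalized, and losers bid again.

**Theorem 5** *(Greedy Selection with a Finite Radius).* If $1\le\lambda R\le\ln N$, every local greedy algorithm has efficiency ratio
$$
\Theta\big((\lambda R/\ln N)^D\big),
$$
for equal or arbitrary priorities. If $0<\lambda R<1$, the ratio is $O((\ln N)^{-D})$. Both upper bounds also hold for DGBA.

For satellites in $\mathbb R^3$ with bounded $\Gamma$, the worst-case ratios compare as follows.

| Method | Communication | Efficiency ratio |
|---|---|---|
| DGBA, local greedy | fixed $\lambda R>0$ | $O(1/\log^3N)$ |
| Harmonic rule | none | $\Omega(1/\log N)$ |
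| SSA | none | $\Theta(\log\log N/\log N)$ |
| Local greedy | $\lambda R=\ln N$ | $\Theta(1)$ |

SSA has the asymptotically better guarantee whenever $\lambda R=o((\log N)^{2/3}(\log\log N)^{1/3})$. By Theorem 4, the radius in the last row has the least possible order for a constant ratio.

**Remark 4.** In our setting, the bound in [1, Theorem 1] would be at least $1/2$. Its proof uses the claim that agents finalized in the same round have different targets, which requires rivals to hear one another. Theorem 4 shows that some condition on the network is indispensable: with only a fixed communication radius, no protocol has a constant ratio.

## VI. Conclusion

For one-target assignments with a common exponential decay rate, nonbinding fuel budgets and comparable priorities, giving up communication costs a factor $\Theta(\log N/\log\log N)$ in dimensions up to three. This is less than the worst-case loss of greedy negotiation at any fixed radius.

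The comparisons are asymptotic and worst-case. The constants in the analysis of SSA are large, and the harmonic rule is the natural one to implement. The optimal silent ratio remains open for $D\ge4$ and for unbounded priority ratios. Binding fuel budgets and target-dependent decay rates are not covered.

## Appendix

### A. Preliminaries

For independent choices, define
$$
\Phi(x)=\sum_j\rho_j\min\Big\{1,\sum_ix_{ij}P_{ij}\Big\}.
$$
Since $\mathbb E\,\mathcal O_j=\rho_j[1-\prod_i(1-x_{ij}P_{ij})]$, the union bound and $1-u\le e^{-u}$ give
$$
(1-1/e)\,\Phi\le\mathbb E\,\mathcal O(\Pi)\le\Phi. \tag{2}
$$
With unit priorities, $\Phi=|S|+\sum_ig_i$ and $\mathcal O(\Pi^*)\le N$. Moreover, every set $U$ of targets satisfies
$$
\mathcal O(\Pi^*)\le|U|+\sum_i\max_{j\notin U}P_{ij}, \tag{3}
$$
where an empty maximum is $0$.

In our examples, *remote* agents and targets are placed so far away that every pair involving one has $P_{ij}\le1/N$. Remote agents also have no links to the other agents. Such pairs add at most $1$ to any allocation.

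**Lemma 2** *(Covering).* Consider finitely many balls $B(p_i,s_i)$ in $\mathbb R^D$, $D\ge2$, with $s_i\in[w,2w]$ and $\|p_i-o\|\le w/2$. For every $t>0$ there is a subfamily $F$ such that
$$
|F|\le C(1+w/t)^{(D-1)/2},\qquad \bigcup_iB(p_i,s_i-t)\subseteq\bigcup_{i\in F}B(p_i,s_i).
$$

*Proof.* Translate and rescale so that $o=0$ and $w=1$. The ray from $0$ in a unit direction $\theta$ meets ball $i$ in the segment from $0$ to $h_i(\theta)\theta$, where
$$
h_i(\theta)=p_i\cdot\theta+\sqrt{s_i^2-\|p_i\|^2+(p_i\cdot\theta)^2}.
$$
Cover the unit sphere by $2D$ charts $\theta(u)$, $u\in[-1,1]^{D-1}$, obtained by projecting the faces of a cube. The radicand is at least $3/4$. By compactness, the first and second derivatives of $h_i(\theta(u))$ are therefore bounded in terms of $D$ alone. For a suitable constant $A$, the functions $\psi_i(u)=h_i(\theta(u))+A\|u\|^2$ are convex and have uniformly bounded gradients.

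Fix a chart. Let $\psi=\max_i\psi_i$, let $i(u)$ attain this maximum at $u$, and put $\eta(u)=\nabla\psi_{i(u)}(u)$. Convexity gives
$$
\psi_{i(v)}(u)\ge\psi(v)+\eta(v)\cdot(u-v),\qquad \psi(v)\ge\psi(u)+\eta(u)\cdot(v-u).
$$
Hence
$$
\psi(u)-\psi_{i(v)}(u)\le(\eta(u)-\eta(v))\cdot(u-v)\le\tfrac14\|(u+\eta(u))-(v+\eta(v))\|^2 .
$$
The points $u+\eta(u)$ lie in a bounded subset of $\mathbb R^{D-1}$. Divide it into $O((1+1/t)^{(D-1)/2})$ cells of diameter at most $2\sqrt t$. For each occupied cell, choose one $v$ with $v+\eta(v)$ in that cell and put $i(v)$ in $F$. Doing this for every chart gives $\max_{i\in F}h_i\ge\max_ih_i-t$ on the whole sphere.

Finally, suppose $\xi\theta\in B(p_i,s_i-t)$ with $\xi\ge0$. Then $(\xi+t)\theta\in B(p_i,s_i)$, so $\xi\le h_i(\theta)-t\le\max_{i'\in F}h_{i'}(\theta)$. ∎

### B. Proofs

The proofs of Lemma 1 and of the guarantees in Theorems 1 and 2 use only that there are *at most* $N$ agents. Theorem 3 uses them in that form.

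#### 1) Proof of Lemma 1

If $S=\emptyset$, hypothesis 1 and (3) with $U=\emptyset$ give $\mathcal O(\Pi^*)\le\kappa\sum_ig_i=\kappa\Phi$. So assume $|S|\ge1$.

Let $r_i$ be the least unblocked radius of agent $i$, or $L+1$ if there is none. By hypothesis 2,
$$
e^{-r_i}\le\kappa g_i+1/N.
$$
Let $U$ be the set of targets in $\bigcup_iB(p_i,r_i-3)$. Every $j\notin U$ has $P_{ij}\le e^{3-r_i}$, so (3) gives
$$
\mathcal O(\Pi^*)\le|U\setminus S|+(1+e^3)|S|+e^3\kappa\sum_ig_i. \tag{4}
$$

For agents with $r_i\ge3$, put $s_i=r_i-2$, so that $s_i+1$ is blocked. Group these agents by the power of two $w$ with $s_i\in[w,2w)$, and then by the cell containing $p_i$ in a grid of side $w/\sqrt D$. Each group is a cluster centered at its cell's center, and the cores cover $U$.

For a fixed $w$, each point belongs to $O(1)$ of the balls $B(o,3w)$. The weights at that scale therefore sum to $O(|S|)$. Hypothesis 3 yields $|U\setminus S|\le C|S|\sum_w\mu(w)$. Substitute this in (4) and apply (2). ∎

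#### 2) Proof of Theorem 1

Line 1 ensures $\Phi\ge\frac12\max_{i,j}P_{ij}\ge\mathcal O(\Pi^*)/(2N)$, so we may assume that $N$ exceeds a large constant. If $|S|\ge N/(2a)$, then $\mathcal O(\Pi^*)\le2a\Phi$, which suffices. Hence assume
$$
|S|<N/(2a). \tag{5}
$$

**Step 1: Properties of the sampling phase.** Appending a novel target $z$ to a nonempty list multiplies $\det V_Y$ by
$$
1+(z-y_1)^\top V_Y^{-1}(z-y_1)>L^{1/4}.
$$
Candidates are within distance $2L$ of each other. A list of $26$ successively novel candidates would thus satisfy $L^{25/4}<\det V_Y\le(1+100L^2)^3$, which is false for large $L$. So if the list reaches length $25$, no novel candidate remains.

Fix $(m,b)$ and a radius $r\le L$. The *$r$-prefix* is the list as it stands just before the first draw from a pool $Z\not\subseteq B(p,r)$. If there is no such draw, it is the final list. It has two properties.

- **(P1)** Its entries are candidates in $B(p,r)$, and fewer than $m/a$ candidates in $B(p,r)$ are novel for it. Otherwise the loop would continue with a pool inside $B(p,r)$.
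- **(P2)** It equals any given list of length $h$ with probability at most $(a/m)^h$.

**Step 2: Blocked radii.** Declare $r$ blocked for an agent in either of two cases:

- $n(r)=0$;
- when Phase II is run with $(m(r),b(r))$, the probability that $y_0$ and all entries of the $r$-prefix are saturated is at least $1/2$.

Suppose $r$ is not blocked for $i$. The agent uses $(m(r),b(r))$ with probability $1/(2|\mathcal E|)$. With conditional probability more than $1/2$, it then samples an unsaturated target within distance $r$. Line 6 returns that target with probability at least $1/26$. Thus $g_i\ge e^{-r}/(104|\mathcal E|)$. By (1), hypotheses 1 and 2 of Lemma 1 hold with $\kappa=O(L/\log L)$.

It remains to prove that
$$
\text{the core of every cluster of weight }\sigma\text{ has }O(L\sigma/a)\text{ targets.} \tag{6}
$$
Indeed, (6) gives $\sum_w\mu(w)=O(L\log L/a)=O(L/\log L)$, and Lemma 1 then proves the theorem.

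**Step 3: Sizes of the balls.** Fix a cluster. Discard agents whose ball $B(p_i,s_i+1)$ contains no target, and assume that some agent remains. Let $m_i$ and $b_i$ be agent $i$'s values of $m(s_i+1)$ and $b(s_i+1)$. Then
$$
s_i+1-2\tau<b_i\le s_i+1-\tau. \tag{7}
$$
The $m_i$ nearest targets of agent $i$ lie in $B(p_i,s_i+1)$. At least half of them are saturated, by the condition on $y_0$. Therefore $m_i\le2\sigma$, and (5) gives $am_i<N$. By the definition of $m_i$,
$$
B(p_i,s_i+1)\text{ contains fewer than }am_i\le2a\sigma\text{ targets.} \tag{8}
$$

Lemma 2 with $D=3$ and $t=1$ gives a set $F$ of $O(L)$ agents whose balls $B(p_i,s_i)$ cover the core. We count the targets in these balls in four parts.

**Step 4: Deep targets and light agents.** First, consider targets $z$ with $\|z-p_i\|<b_i$ for some $i\in F$. By (7), they lie in the balls $B(p_i,s_i-(\tau-1))$. Lemma 2 with $t=\tau-1$ covers them by $O(L/a^2)$ of the balls $B(p_i,s_i)$. By (8), there are $O(L\sigma/a)$ such targets.

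Second, call $i\in F$ *light* if $m_i<\sigma/a^2$, and *heavy* otherwise. By (8), the balls of light agents contain $O(L\sigma/a)$ targets in total.

Every target not yet counted is a candidate of some heavy agent $i$ and lies in $B(p_i,s_i)$.

**Step 5: Heavy agents share few lists.** Call a list a *certificate* for $i$ if all its entries are saturated and it occurs with positive probability as the $(s_i+1)$-prefix under $(m_i,b_i)$. Its entries are among the $\sigma$ saturated targets in $B(o,3w)$.

The certificates of a heavy agent have total probability at least $1/2$. By (P2), one of length $h\le25$ has probability at most $(a^3/\sigma)^h\le a^{75}\sigma^{-h}$. Consequently,
$$
\sum_{Y\text{ certificate for }i}\sigma^{-|Y|}\ge\tfrac12a^{-75}.
$$

Generate a random list by choosing its length uniformly from $\{0,\dots,25\}$ and its entries independently and uniformly from those $\sigma$ targets. It is a certificate for any given heavy agent with probability at least $a^{-75}/52$. By a union bound, $\lceil52a^{75}\ln(2|F|)\rceil$ independent lists contain a certificate for every heavy agent with positive probability. We can therefore assign a certificate $Y(i)$ to each heavy agent using only
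$$
O(a^{75}\log L)\text{ distinct lists.} \tag{9}
$$

The third part consists of the candidates of a heavy agent $i$ that lie in $B(p_i,s_i)$ and are novel for $Y(i)$. By (P1), each agent has fewer than $m_i/a\le2\sigma/a$ of them. Their total number is $O(L\sigma/a)$.

**Step 6: Targets that are not novel.** Fix a nonempty assigned list $Y=(y_1,\dots,y_h)$, and consider the agents with $Y(i)=Y$. Define
$$
f_i(z)=\frac{\|z-p_i\|^2-s_i^2}{w}.
$$
By (P1) and (7), every entry satisfies $\big|\|y_l-p_i\|-s_i\big|\le2\tau$. Also $\|y_l-p_i\|+s_i\le4w$. Hence $|f_i(y_l)|\le8\tau$.

Fix one of these agents, $i_0$. The differences $f_i-f_{i_0}$ are affine:
$$
f_i(z)-f_{i_0}(z)=\alpha_i+\beta_i\cdot(z-y_1),\qquad \beta_i=2(p_{i_0}-p_i)/w .
$$
Here $\|\beta_i\|\le2$, $|\alpha_i|\le16\tau$, and $|\beta_i\cdot(y_l-y_1)|\le32\tau$. Since $h\le25$, the vectors $(\alpha_i,V_Y^{1/2}\beta_i)\in\mathbb R^4$ have norm $O(\tau)$. They can be partitioned into
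$$
O\big((\tau L^{1/8})^4\big)=O(a^8L^{1/2})
$$
cells of diameter at most $\frac12L^{-1/8}$.

Suppose $i$ and $i'$ are in the same cell and $z$ is not novel for $Y$. Then $\|V_Y^{-1/2}(z-y_1)\|\le L^{1/8}$, and
$$
|f_i(z)-f_{i'}(z)|\le|\alpha_i-\alpha_{i'}|+\|V_Y^{1/2}(\beta_i-\beta_{i'})\|\,\|V_Y^{-1/2}(z-y_1)\|\le1 .
$$
If also $z\in B(p_i,s_i)$, it follows that $\|z-p_{i'}\|^2\le s_{i'}^2+w\le(s_{i'}+1)^2$.

Thus one ball $B(p_{i'},s_{i'}+1)$ contains all the non-novel targets contributed by a cell. By (8), each cell contributes at most $2a\sigma$ targets. By (9), the fourth part has size
$$
O\big(a^{75}\log L\cdot a^8L^{1/2}\cdot a\sigma\big)=O(L^{0.92}\log L)\,\sigma=O(L\sigma/a).
$$
This proves (6). ∎

#### 3) Proof of Theorem 2

**Guarantee.** By embedding, assume $D\ge3$. If $|S|\ge N/2$, then $\mathcal O(\Pi^*)\le2\Phi$, so assume $|S|<N/2$. Put $\varepsilon=\frac12L^{(3-D)/4}$. Declare $r$ blocked for $i$ if at most $\varepsilon n$ of the $n$ targets in $B(p_i,r)$ are unsaturated.

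Suppose $r$ is not blocked. If $n\le N$, more than $\varepsilon n$ unsaturated targets in the ball each have probability at least $1/(nH)$. If $n>N$, more than $N/2$ of the $N$ nearest targets are unsaturated, and each has probability at least $1/(NH)$. In both cases $g_i\ge\varepsilon e^{-r}/H$. Hypotheses 1 and 2 of Lemma 1 hold with $\kappa=H/\varepsilon=O(L^{(D+1)/4})$.

By Lemma 2, the core of a cluster is covered by $O(w^{(D-1)/2})$ of its balls $B(p_i,s_i+1)$. Each contains at most $\sigma$ saturated targets, and hence at most $\varepsilon\sigma/(1-\varepsilon)\le2\varepsilon\sigma$ unsaturated ones. So we may take
$$
\sum_w\mu(w)=O(\varepsilon L^{(D-1)/2})=O(L^{(D+1)/4}),
$$
and Lemma 1 applies.

**Sharpness.** For $D\le3$, use Theorem 4 with $R=0$. For $D\ge4$ and large $N$, let $r=\frac14\ln N$. Choose a set $X$ of
$$
\omega=\Theta\big((L/\ln L)^{(D-1)/2}\big)
$$
points on the sphere $\|x\|=r$, at mutual distance at least $\sqrt{2Dr\ln L}$.

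For each $x\in X$, place $\lceil e^r\rceil$ agents at $x$ and one target at $2x$. Place $m=\lceil\sqrt{\omega/L}\rceil$ targets at the origin and give them the smallest indices. Make the unused agents remote, and add $N$ remote targets so that $H\ge\ln N$. Sending the agents at $x$ to $2x$ shows that $\mathcal O(\Pi^*)\ge(1-1/e)\omega$.

For distinct $x,x'\in X$, we have $\|2x'-x\|^2=r^2+2\|x-x'\|^2$. Since $\|x-x'\|\le2r$,
$$
\|2x'-x\|\ge r+\frac{\|x-x'\|^2}{2r}\ge r+D\ln L.
$$
For an agent on the sphere, every outer target has rank greater than $m$, and so is chosen with probability at most $1/(mH)$. Therefore
$$
\mathbb E\,\mathcal O(\Pi)\le m+1+\frac{2\omega(1+\omega L^{-D})}{mH}=O\big(\sqrt{\omega/L}\big).
$$
The ratio is $O((\omega L)^{-1/2})=L^{-(D+1)/4+o(1)}$. ∎

#### 4) Proof of Theorem 3

Let $\alpha\le1$ be the guarantee of the equal-priority rule for teams of at most $N$ agents. Divide the targets into classes $\{j:2^u\le\rho_j<2^{u+1}\}$, $u\in\mathbb Z$. Each agent forms a list of at most $k$ nonempty classes. With probability $1/2$, it picks a listed class uniformly and runs the equal-priority rule on that class.

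Let $\Pi'$ consist of the pairs $(i,j)\in\Pi^*$ for which $i$ lists the class of $j$. For each class, apply the guarantee to the agents that list it. Priorities within a class differ by a factor of at most $2$. Also, $\Phi$ is monotone, is additive over classes, and satisfies $\Phi(x/(2k))\ge\Phi(x)/(2k)$. With (2), this gives
$$
\Phi\ge\frac{\alpha}{4k}\,\mathcal O(\Pi'). \tag{10}
$$
Listing every nonempty class gives $\Pi'=\Pi^*$ and $k=O(\log(2\Gamma))$.

For the other bound, let $v_i=\max_j\rho_jP_{ij}\le\mathcal O(\Pi^*)$. Agent $i$ lists the classes containing a priority in $[v_i/(2N),Nv_i]$, so $k=O(\log N)$. With its remaining probability $1/2$, it chooses a target maximizing $\rho_jP_{ij}$ subject to $P_{ij}\le1/N$. If either option is unavailable, it chooses arbitrarily in that case.

The maximizing choices contribute at most $1$ to each sum $\sum_ix_{ij}P_{ij}$, so the truncation in $\Phi$ does not affect them. Hence $\Phi\ge\frac12\mathcal O(\Pi'')$, where $\Pi''=\{(i,j)\in\Pi^*:P_{ij}\le1/N\}$.

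A pair with $\rho_j>Nv_i$ has $P_{ij}<1/N$. Every pair of $\Pi^*$ outside $\Pi'\cup\Pi''$ therefore has $\rho_j<\mathcal O(\Pi^*)/(2N)$. By subadditivity, $\mathcal O(\Pi')+\mathcal O(\Pi'')\ge\frac12\mathcal O(\Pi^*)$. Together with (10) and (2), this gives ratio $\Omega(\alpha/\log N)$. The agents know $\Gamma$ and $N$, so they can all use the better variant. ∎

#### 5) Proof of Theorem 4

Let $h\ge2$ be the largest integer with $2h^{2h}\le K$, and put $Q=h^{2h}$. Then $h=\Omega(\ln K/\ln\ln K)$.

For $u=1,\dots,h$, place $h^u$ targets at the point $u\ln h$, and call them level $u$. For $l=0,\dots,Q-1$, fix a squad of $\lceil e^{lR}\rceil$ agents with station $-lR$. Since $QR\le\frac12\ln N$, the squads use at most $2Q\sqrt N\le N$ agents. An agent at station $l$ succeeds on level $u$ with probability $e^{-lR}h^{-u}$. Summed over its squad, this lies in $[h^{-u},2h^{-u}]$.

In *scenario $t$*, where $1\le t\le h$, a uniformly random set of $h^{2t}$ squads occupy their stations. All other agents are remote. Different stations have no links. Hence the probability $z_{iu}$ that agent $i$ chooses level $u$, given that its squad is present, does not depend on the scenario or on the other squads. Define
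$$
X_u=\frac1Q\sum_l\ \sum_{i\in\text{squad }l}e^{-lR}z_{iu}.
$$
Then $\sum_uX_u\le2$, so some $t$ has $X_t\le2/h$.

In scenario $t$, the expected utility is bounded by the sum of four terms:

- the levels below $t$ contain at most $2h^{t-1}$ targets;
- present agents contribute at most $h^{2t}X_th^{-t}\le2h^{t-1}$ on level $t$;
- present agents contribute at most $2h^{2t}h^{-t-1}=2h^{t-1}$ on higher levels;
- remote agents contribute at most $1$.

The total is at most $7h^{t-1}$. In every realization, assigning $h^t$ squads to each target of level $t$ yields at least $(1-1/e)h^t$. Some realization therefore has ratio at most $12/h$. ∎

#### 6) Proof of Theorem 5

**Guarantee.** Let $\Pi$ be the output, and let $\delta_i$ be the marginal utility that agent $i$ computes for its choice. Monotonicity, submodularity and greedy selection give
$$
\mathcal O(\Pi^*)\le\mathcal O(\Pi\cup\Pi^*)\le\mathcal O(\Pi)+\sum_i\delta_i .
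$$

Fix a target $j$ and consider the agents assigned to it. Those within distance $\ln N$ of $q_j$ can be split into $O((\ln N/R)^D)$ groups of diameter less than $R$. Each group is a clique. As in [6], each $\delta_i$ is at most the marginal utility with respect to the earlier members of its group, so the sum over a group is at most $\mathcal O_j(\Pi)$.

For the remaining agents assigned to $j$, put $\ell=\sum_i P_{ij}\le1$. Their marginal utilities sum to at most $\rho_j\ell\le\mathcal O_j(\Pi)/(1-1/e)$. Summing over $j$ proves the guarantee for arbitrary priorities.

**Sharpness.** Put $R'=\max\{R,1\}$. We may assume that $\ln N/R'$ exceeds a large constant, since otherwise the upper bound is trivial. With $e_1$ the first coordinate vector, let
$$
X=\{x\in R'\mathbb Z^D:\ 0<\|x\|\le\tfrac12\ln N,\ \ x\cdot e_1\ge\|x\|/2\}.
$$
Then $|X|=\Theta((\ln N/R')^D)$.

Place $n_x=\lceil e^{\|x\|}/4\rceil$ agents at each $x\in X$. This uses at most $|X|\sqrt N\le N$ agents, and the others are made remote. The agents at each $x$ form an isolated clique. Place one unit-priority target at the origin and $N$ more at $-e_1$. For $x\in X$,
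$$
\|x\|+\tfrac12\le\|x+e_1\|\le\|x\|+1 .
$$

Whatever its $n_x-1$ neighbors have chosen, an agent at $x$ gives the origin a marginal utility of at least
$$
e^{-\|x\|}\big(1-(n_x-1)e^{-\|x\|}\big)\ge\tfrac34e^{-\|x\|}>e^{-\|x\|-1/2}.
$$
This exceeds the marginal utility of every other target. So every greedy choice and every DGBA bid of these agents goes to the origin, and the total utility is at most $2$.

Assigning these agents to distinct targets at $-e_1$ instead yields at least $\sum_xn_xe^{-\|x\|-1}\ge|X|/(4e)$. The ratio is $O(1/|X|)$. ∎
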